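# Conditional Stochastic Optimization with One Sample per Context: Dependence Replaces Conditional Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional stochastic optimization (CSO) minimizes the expectation of a nonlinear function of a conditional mean. Guarantees that are free of the dimension of the context require either repeated samples at each context or a model for the conditional mean. A recorded time series supplies neither. We show that its temporal dependence can take their place. Let the contexts follow an unknown reversible Markov process on an arbitrary space, observed $N$ times at spacing $\Delta$ with one conditional sample each time, and let the conditional mean move at most at diffusive speed. For Lipschitz losses and every fixed $\Delta$, the minimax excess risk has exact order $\sqrt{\Delta/\log\log N}$. A sample average approximation (SAA) that extrapolates the past and the future to lag zero attains it. The minimax risk does not tend to zero if the contexts are independent or if reversibility is dropped. We also show that the sample complexity has a polynomial, an exponential and a doubly exponential phase, separated at accuracies $\Delta^{1/4}$ and $\Delta^{1/2}$.

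## 1. Introduction

We study the CSO problem

$$F^\star=\min_{x\in\mathbb X}F(x),\qquad F(x)=\mathbb E_\xi\big[f_\xi(\mu_x(\xi))\big],\qquad \mu_x(\xi)=\mathbb E_{\eta|\xi}\big[g_\eta(x,\xi)\big].\tag{1}$$

Here $\mathbb X\subset\mathbb R^d$, the inner function $g$ takes values in $\mathbb R^m$, and $\xi$ is the context. The functions $f,g$ are known and the distributions are unknown.

Wang et al. (2024) study SAA for (1) with $\beta$-mixing data. They give the sample complexity $O(d/\varepsilon^4)$, the order found by Hu et al. (2020) under independence. Their estimator takes about $\varepsilon^{-2}$ conditional samples at every context. Dependent data, however, usually come from a process that cannot be paused, so that each context yields one outcome. SAA then converges to $\mathbb E f_\xi(g_\eta(x,\xi))$, which is the wrong objective. For quadratic $f$ this is the double sampling problem (Baird, 1995).

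We ask whether (1) can be solved from such a trajectory without a model for $\mu_x$. Averaging over neighboring times is a natural first attempt. It leaves a bias, since the context changes between observations. We show that this bias can be removed at a fixed sampling interval $\Delta$, and we determine the cost of removing it.

Our main contributions are as follows.

- **Learnability and the exact rate.** For reversible Markov contexts, the minimax excess risk is $\Theta(\sqrt{\Delta/\log\log N})$ as $N\to\infty$. The bound is uniform over all context spaces, and no context need ever recur (Theorem 8.2).
- **The role of dependence.** With independent contexts and the same objectives, the minimax risk stays above a constant. Without reversibility it stays above $c\sqrt\Delta$ (Theorem 8.3).
- **Three phases.** For $\Delta=\varepsilon^\kappa$, the number of observations needed for accuracy $\varepsilon$ is given by the table below (Theorem 8.2).
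- **Double sampling.** For quadratic outer functions, the exact rate is $\Delta/\log\log N$ (Theorem 8.4).

| Sampling interval | Sample complexity |
|---|---|
| $\kappa>4$ | $\Theta(\varepsilon^{-2-\kappa})$ |
| $2\le\kappa<4$ | $\exp(\varepsilon^{-\Theta(1)})$ |
| $0\le\kappa<2$ | $\exp\exp(\Theta(\varepsilon^{\kappa-2}))$ |

## 2. Related Work

Most analyses of CSO assume a conditional sampler. They include SAA (Hu et al., 2020; Wang et al., 2024), bias extrapolation (He & Kasiviswanathan, 2023) and multilevel methods (Şen et al., 2026). Dai et al. (2017), Ruszczyński & Yang (2024) and Smith & Ruszczyński (2026) need only joint samples, but they learn a dual function or the conditional mean within a prescribed class. In ordinary stochastic optimization, dependence enters as a cost (Duchi et al., 2012; Dorfman & Levy, 2022).

The closest work is Zhu & Ying (2020). They borrow a future increment as a second sample in Bellman residual minimization. Their error is small when the dynamics are slow, but it does not vanish at a fixed time step. To our knowledge, uniform consistency at a fixed step and the rates above are new.

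Several of our ideas have classical sources. Extrapolating a covariance to lag zero separates signal from noise in geostatistics (Matheron, 1963). Local averaging is standard for noisy high-frequency data (Jacod et al., 2009). Reversibility prevents aliasing (Hansen & Scheinkman, 1995) and makes autocovariances a moment sequence (see Berg & Song, 2023). Dependence can also identify hidden Markov models, under injectivity assumptions (Hu & Shum, 2012) or additive noise (Gassiat et al., 2020). Our noise law may depend arbitrarily on the context.

Our upper bound uses commutator estimates and dyadic decompositions familiar from operator theory (Aleksandrov & Peller, 2016). The lower bounds use moment matching (Lepski et al., 1999; Cai & Low, 2011; Wu & Yang, 2019). They also hide the signal along a random high-dimensional direction, as in Kong & Valiant (2018), whose results already show the difficulty of the independent case.

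## 3. Motivating Applications

**Robust Regression.** Wang et al. (2024) minimize $\mathbb E|\mathbb E[\eta^\top x-b\mid\xi]|$, where $\eta$ is a noisy measurement of the features. A sensor that tracks a moving system records one measurement per state. The outer function is Lipschitz and nonsmooth.

**Risk-Averse Portfolio Optimization.** The same paper penalizes the variance of the conditional mean return. This variance equals $\min_c\mathbb E(\mathbb E[x^\top\eta-c\mid\xi])^2$, so the problem is a quadratic CSO in $(x,c)$. Each market state produces one realized return.

**Instrumental Variable Regression.** The objective is the mean square of a residual's conditional mean given the instrument. A time series of instruments provides one residual per value.

Our model assumes that outcomes are conditionally independent given the contexts. It therefore excludes Bellman residuals, where the outcome is the next context.

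## 4. Sample Average Approximation

We observe $(\xi_i,\eta_i)_{i\le N}$ at spacing $\Delta\in(0,1]$ and write $Y_i(x)=g_{\eta_i}(x,\xi_i)$. Each method below computes a surrogate loss $H_i(x)$ from a window of $\ell$ consecutive observations around an index $i$.

Place $n=\lfloor N/(\ell+\lceil1/\Delta\rceil)\rfloor$ windows along the trajectory, leaving $\lceil1/\Delta\rceil$ observations unused after each. If their indices are $i_1,\dots,i_n$, the SAA solution is

$$\widehat x\in\arg\min_{x\in\mathbb X}\frac1n\sum_{k=1}^nH_{i_k}(x).\tag{2}$$

If $n=0$, return any feasible point.

**Window SAA.** With $M=\lceil\Delta^{-1/2}\rceil$, let

$$H_i(x)=f_{\xi_i}\Big(\frac1M\sum_{l=1}^MY_{i+l}(x)\Big).\tag{3}$$

**Quadratic Extrapolation.** For an integer $J\ge1$, put

$$q(z)=1-(1-z)^J=\sum_{l=1}^Jq_lz^l.$$

For $f(y)=y^\top Gy+w^\top y$, let

$$H_i(x)=w^\top Y_i(x)+\sum_{l=1}^Jq_l\,Y_i(x)^\top G\,Y_{i+l}(x).\tag{4}$$

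Since $q(0)=0$, no outcome is multiplied by itself. Since $q(z)\to1$ on $(0,1]$ as $J\to\infty$, the positive lags together imitate lag zero.

**Extrapolated SAA.** For general $f_\xi$, choose a resolution $r=2^{-L}$ with $L\ge0$ an integer, and set

$$\lambda=e^{-\Delta/r^2},\qquad J=\lceil(\Delta r\lambda)^{-2}\rceil,\qquad K=8/r.$$

The construction has three steps.

*Step 1: estimate $e^{\mathrm i\omega\cdot\mu_x(\xi_i)}$ from each side.* Fix a smooth, compactly supported $\chi:\mathbb R\to[0,1]$ with $\chi(1)=1$ and $\chi=0$ on $(-\infty,e^{-1}]$. Let $s(z)=\chi(z^{r^2/\Delta})$ on $[0,1]$, and let $\tilde s$ be its Bernstein polynomial of degree $J$.

Let $\mathsf T$ be the shift on sequences, $(\mathsf Tz)_i=z_{i+1}$. Let $\mathsf Y_\omega$ multiply the $i$th entry by $\omega\cdot Y_i(x)$. Define the sequences

$$U^\pm_\omega=\tilde s(\mathsf T^{\pm1})\sum_{k=0}^K\frac{\mathrm i^k}{k!}\big(q(\mathsf T^{\pm1})\,\mathsf Y_\omega\,q(\mathsf T^{\pm1})\big)^k\mathbf 1.\tag{5}$$

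The entry $U^+_\omega(i)$ uses only the $2JK$ observations after $i$, and $U^-_\omega(i)$ uses only the $2JK$ observations before $i$.

*Step 2: split the loss into scales.* Fix a smooth even function $\widehat\psi$ on $\mathbb R^m$ that is positive on the open unit ball and zero elsewhere. For $j\in\mathbb Z$, put

$$\widehat\psi_j(\omega)=2^{-jm/2}\widehat\psi(2^{-j}\omega),\qquad \psi_j(y)=\int\widehat\psi_j(\omega)e^{-\mathrm i\omega\cdot y}d\omega,\qquad p_j=\psi_j^2.$$

Normalize $\widehat\psi$ so that each $p_j$ is a probability density. The Fourier transform of $p_j$ is smooth, positive for $|\omega|<2^{j+1}$, and zero elsewhere. Dividing Fourier transforms therefore gives Schwartz functions $\varphi_j$ with

$$\varphi_0*p_0=p_{-1},\qquad \varphi_j*p_j=p_{j-1}-p_{j-2}\quad(j\ge1).$$

Put $h_{j,\xi}=f_\xi*\varphi_j$.

*Step 3: multiply the past by the future.* Let

$$W_j^\pm(i,y)=\int\widehat\psi_j(\omega)e^{-\mathrm i\omega\cdot y}U^\pm_\omega(i)\,d\omega,\qquad H_i(x)=\sum_{j=0}^L\int h_{j,\xi_i}(y)\,W_j^+(i,y)\,W_j^-(i,y)\,dy.\tag{6}$$

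These quantities are real, because $U^\pm_{-\omega}$ is the complex conjugate of $U^\pm_\omega$. The method uses the contexts only to evaluate $f$ and $g$.

## 5. Preliminaries

Constants $c,C>0$ depend at most on $m$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm. We write $\|\cdot\|$ for the norm of $L^2(\pi)$, where $\pi$ is the law of $\xi$, and for the associated operator norm. The commutator of two operators is $[X,V]=XV-VX$.

The first assumption is a normalized form of the loss assumption in Wang et al. (2024). It does not require convexity.

**Assumption 5.1.** The set $\mathbb X$ is a compact subset of the unit ball. The functions $f,g$ are jointly measurable. Each $f_\xi$ and each $g_\eta(\cdot,\xi)$ is $1$-Lipschitz and bounded by $1$.

**Assumption 5.2.** We have $\xi_i=\xi(i\Delta)$ for a stationary Markov process $\xi(t)$ on a standard Borel space, with strongly continuous semigroup $P_t=e^{-tA}$ on $L^2(\pi)$. Given this process, the $\eta_i$ are independent with laws $\mathbb P(\eta\mid\xi_i)$. Moreover:

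(a) *Mixing.* $\|P_ta\|\le e^{-t}\|a\|$ for every centered $a\in L^2(\pi)$.

(b) *Reversibility.* Every $P_t$ is self-adjoint.

(c) *Diffusive speed.* For all $x\in\mathbb X$, $t>0$ and $a,a'\in L^2(\pi)$,

$$\mathbb E\Big[|a(\xi(0))\,a'(\xi(t))|\;\big|\mu_x(\xi(t))-\mu_x(\xi(0))\big|^2\Big]\le t\,\|a\|\,\|a'\|.$$

Part (a) measures time in units of the relaxation time. Under (b), the Cauchy–Schwarz inequality shows that (c) holds whenever $\mathbb E[|\mu_x(\xi(t))-\mu_x(\xi(0))|^2\mid\xi(0)]\le t$.

The assumption also covers Langevin diffusions with a smooth $1$-strongly convex potential, in any dimension, when each coordinate of $\mu_x$ is $(4m)^{-1/2}$-Lipschitz. In that case (c) follows from the forward–backward martingale decomposition of Lyons & Zheng (1988). Appendix B verifies the Gaussian case directly.

**Definition 5.3.** The minimax risk is $R_N(\Delta)=\inf\sup\mathbb E[F(\widehat x)-F^\star]$. The infimum is over all rules that receive $\mathbb X,f,g,\Delta$ and the data. The supremum is over all instances with the given $d,m$ that satisfy Assumptions 5.1 and 5.2, on all context spaces. The sample complexity is $N^\star(\varepsilon,\Delta)=\min\{N:R_N(\Delta)\le\varepsilon\}$.

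## 6. Deviation and Bias Bounds for SAA

Assumptions 5.1 and 5.2 are in force in Sections 6–8 unless stated otherwise. The first lemma reduces the analysis of (2) to the bias of its surrogate.

**Lemma 6.1.** If $H_i$ is $\Gamma$-Lipschitz in $x$, with $\Gamma\ge1$, then

$$\mathbb E[F(\widehat x)-F^\star]\le2\sup_x|\mathbb EH_i(x)-F(x)|+C\,\Gamma\sqrt{\frac{d(\ell+1/\Delta)}N}.$$

The next lemma describes what the statistics (5) estimate.

**Lemma 6.2.** Fix $x$. There is a function $\delta\in L^2(\pi;\mathbb R^m)$ with $\|\delta\|\le Cr$ such that, for all $|\omega|\le1/r$,

$$\mathbb E[U^+_\omega(i)\mid\xi_i]=\mathbb E[U^-_\omega(i)\mid\xi_i]=e^{\mathrm i\omega\cdot\mu_x(\xi_i)}\big(1+\mathrm i\,\omega\cdot\delta(\xi_i)\big)+\epsilon_\omega(\xi_i),$$

where $\|\epsilon_\omega\|\le C(1+|\omega|^2)r^2$.

**Theorem 6.3 (Bias of extrapolated SAA).** The surrogate (6) satisfies $\sup_x|\mathbb EH_i(x)-F(x)|\le Cr$. It is $e^{CJK}$-Lipschitz in $x$.

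Resolving a Lipschitz function at scale $r$ involves moments of order $1/r$, and separate errors in those moments would be amplified exponentially. The proof avoids this in three steps. First, the mean of (5) is governed by the exponential of a skew-adjoint operator, so errors add rather than multiply. Second, the past and the future are conditionally independent, so their product turns an $L^2$ estimate of $\psi_j$ into an $L^1$ estimate of $p_j$. Third, the leading error is the same shift $\delta$ at every scale, so it telescopes and no logarithm is lost.

## 7. Performance Guarantee

**Theorem 7.1 (Finite sample guarantee).**

(a) Window SAA satisfies

$$\mathbb E[F(\widehat x)-F^\star]\le C\Big(\Delta^{1/4}+\sqrt{d/(N\Delta)}\Big).$$

(b) Extrapolated SAA satisfies $\mathbb E[F(\widehat x)-F^\star]\le Cr$ whenever

$$N\ge d\,\exp\big(C\Delta^{-2}r^{-3}e^{2\Delta/r^2}\big).$$

(c) Suppose instead that $f(y)=y^\top Gy+w^\top y$, where $G$ is symmetric with spectral norm at most $1$ and $|w|\le1$. Then for every $J\ge1$, the surrogate (4) gives

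$$\mathbb E[F(\widehat x)-F^\star]\le C\Big(\frac{\Delta}{\log(2J)}+2^J\sqrt{\frac{dJ}{N\Delta}}\Big).$$

Part (b) shows that every accuracy is attainable at every sampling interval. The next section shows that its double exponential is unavoidable.

## 8. Sample Complexity of CSO with One Sample per Context

Throughout this section, $d\ge1$ and $m\ge2$.

**Theorem 8.1 (Lower bound).** For all $N\ge1$ and $\Delta\in(0,1]$,

$$R_N(\Delta)\ge c\left(\frac1{\sqrt{1+N\Delta}}+\frac{\Delta^{1/4}}{\log(2N)}+\sqrt{\frac{\Delta}{\log\log(16N)}}\right).$$

This holds even if the law of the context process is known, $\mathbb X=[0,1]$, and $F$ is linear.

For fixed $d$, window SAA is therefore within a factor $O(\log(2N))$ of optimal at every sample size. Extrapolated SAA attains the exact order for large $N$.

**Theorem 8.2 (Sample complexity).** For every $\Delta\in(0,1]$ and all $N\ge N_0(d,m,\Delta)$,

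$$c\sqrt{\frac{\Delta}{\log\log N}}\le R_N(\Delta)\le C\sqrt{\frac{\Delta}{\log\log N}}.$$

Moreover, fix $d$, $m$ and $\kappa\ge0$, and write $N^\star=N^\star(\varepsilon,\varepsilon^\kappa)$. As $\varepsilon\to0$:

(a) if $\kappa>4$, then $N^\star=\Theta(\varepsilon^{-2-\kappa})$;

(b) if $2\le\kappa<4$, then $c\,\varepsilon^{-(1-\kappa/4)}\le\log N^\star\le C\varepsilon^{-3-2\kappa}$;

(c) if $0\le\kappa<2$, then $\log\log N^\star=\Theta(\varepsilon^{\kappa-2})$.

**Theorem 8.3 (Dependence and reversibility are needed).** The following hold for every $N$.

(a) If the observed contexts in each instance are replaced by independent draws from $\pi$, the minimax risk is at least $c$.

(b) If Assumption 5.2(b) is dropped, the minimax risk is at least $c\sqrt\Delta$.

**Theorem 8.4 (Double sampling).** Let $R_N^{\rm quad}(\Delta)$ be the minimax risk for the outer functions of Theorem 7.1(c). Up to constants depending on $d,m$,

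$$R_N^{\rm quad}(\Delta)\asymp\begin{cases}(1+N\Delta)^{-1/2},&N\le\Delta^{-3},\\ \Delta/\log\log(16N),&N\ge\Delta^{-4}.\end{cases}$$

## 9. Conclusion

A single reversible trajectory suffices to solve CSO uniformly over context spaces, without a conditional sampler or a model for the conditional mean. Independent observations do not. The lower bounds also limit what can be done in practice. With polynomially many observations, no method improves on window SAA by more than a logarithmic factor, so extrapolated SAA is mainly of information-theoretic interest.

We have not determined the exponent in the middle phase. We also leave open adaptation to an unknown time scale and the case of outcomes that affect later contexts.

## A. Proofs of the Upper Bounds

**Lemma A.1 (Fan et al., 2021).** Let $(Z_k)$ be a stationary Markov chain whose transition operator has norm at most $\rho<1$ on centered $L^2$ functions. If $|\phi|\le b$, then $\sum_{k\le n}(\phi(Z_k)-\mathbb E\phi(Z_k))$ is sub-Gaussian with variance proxy $nb^2(1+\rho)/(1-\rho)$.

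**Proof of Lemma 6.1.** The excess risk is bounded, so the claim is trivial if $n=0$. Otherwise, the windows form a stationary Markov chain. Consecutive windows are conditionally independent given the last context of the first window, and also given the first context of the second. These two contexts are at least one time unit apart. Assumption 5.2(a) thus allows $\rho=e^{-1}$ in Lemma A.1.

Let $Z(x)=\frac1n\sum_kH_{i_k}(x)-\mathbb EH_i(x)$. Its increments are sub-Gaussian with variance proxy $C\Gamma^2|x-x'|^2/n$. Dudley's entropy bound gives

$$\mathbb E\sup_{x,x'}|Z(x)-Z(x')|\le C\Gamma\sqrt{d/n}.$$

By (2), the excess risk is at most this supremum plus twice the bias. Finally, $n\ge cN/(\ell+1/\Delta)$. ∎

**Proof of Lemma 6.2.** Write $\mu=\mu_x$, $P=P_\Delta$, $Q=q(P)$ and $S=s(P)=\chi(P_{r^2})$. The operators $Q$ and $S$ are commuting self-adjoint contractions that fix the constant function $1$. Write $\omega=\theta e$ with $\theta\ge0$ and $|e|=1$. Let $V$ be multiplication by $e\cdot\mu$, and put $B=QVQ$. Both $V$ and $B$ are self-adjoint contractions. Below, $O(\cdot)$ refers to the operator norm or the $L^2(\pi)$ norm.

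*Step 1: the conditional mean.* Since $q(0)=0$, each nonconstant term of $U^+_\omega$ is a multiple of a word

$$\mathsf T^{l_0}\mathsf Y_\omega\mathsf T^{l_1}\cdots\mathsf Y_\omega\mathsf T^{l_k}\mathbf1,\qquad l_0,\dots,l_k\ge1.$$

Its $i$th entry is a product over distinct times. Conditional independence and the Markov property show that its mean given $\xi_i$ is $\theta^k(P^{l_0}VP^{l_1}\cdots VP^{l_k}1)(\xi_i)$. Reversibility gives the same mean for the backward word. Both conditional means therefore equal

$$\tilde s(P)\sum_{k=0}^K\frac{(\mathrm i\theta B)^k}{k!}\,1.$$

The function $s$ vanishes on $[0,\lambda]$ and satisfies $|s'|\le Cr^2/(\Delta\lambda)$. The choice of $J$ gives

$$\|\tilde s(P)-S\|\le\frac{\sup|s'|}{\sqrt J}\le Cr^2,\qquad \|QS-S\|\le(1-\lambda)^J\le r^2.\tag{A1}$$

Since $B$ is self-adjoint and $\theta\le1/r$, the Taylor remainder has norm at most $\theta^{K+1}/(K+1)!\le e^{-8/r}\le r^2$. So both conditional means equal $Su(\theta)+O(r^2)$, where $u(\theta)=e^{\mathrm i\theta B}1$.

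*Step 2: commutators.* The kernel of $[P_t,V]$ is that of $P_t$ multiplied by the increment of $e\cdot\mu$. For $[[P_t,V],V]$ the increment is squared. Assumption 5.2(c) and Cauchy–Schwarz give

$$\|[P_t,V]\|\le\sqrt t,\qquad \|[[P_t,V],V]\|\le t.$$

For bounded self-adjoint $B_1,B_2$ and bounded $X$, we have Duhamel's formula

$$e^{\mathrm i\theta B_1}X-Xe^{\mathrm i\theta B_2}=\mathrm i\int_0^\theta e^{\mathrm i\tau B_1}(B_1X-XB_2)e^{\mathrm i(\theta-\tau)B_2}\,d\tau.\tag{A2}$$

Taking $B_1=B_2=P_t$ and $X=V$ gives $\|[e^{\mathrm i\tau P_t},V]\|\le|\tau|\sqrt t$. Commuting the same identity once more with $V$ gives $\|[[e^{\mathrm i\tau P_t},V],V]\|\le(|\tau|+\tau^2)t$. Now set $t=r^2$ and integrate against the Fourier transform of $\chi$, which is a Schwartz function. This yields

$$\|[S,V]\|\le Cr,\qquad\|[[S,V],V]\|\le Cr^2.\tag{A3}$$

Define $\delta=S\mu-\mu$ coordinatewise. Then $[S,V]1=e\cdot\delta$ for every unit vector $e$, so $\|\delta\|\le Cr$.

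*Step 3: a first-order comparison.* Let $v(\theta)=e^{\mathrm i\theta V}1$. By (A1) and (A3),

$$BS=QVS+O(r^2)=QSV+O(r)=SV+O(r).$$

Apply (A2) with $X=S$, first to the pair $(B,V)$ and then to $(V,V)$. Since $S1=1$, we obtain $u=Sv+O(\theta r)$ and $Sv=v+O(\theta r)$. Together with (A1), this gives

$$Qu=v+O((1+\theta)r).\tag{A4}$$

*Step 4: the second-order comparison.* Differentiate in $\theta$ and use (A1), (A3) and (A4):

$$\begin{aligned}(Su)'=\mathrm iSQVQu&=\mathrm iVSQu+\mathrm i[S,V]Qu+O(r^2)\\&=\mathrm iVSu+\mathrm i[S,V]v+O((1+\theta)r^2).\end{aligned}$$

By (A2) with $B_1=B_2=V$ and $X=[S,V]$, and by the second bound in (A3),

$$[S,V]v=e^{\mathrm i\theta V}(e\cdot\delta)+O(\theta r^2).$$

Hence $(e^{-\mathrm i\theta V}Su)'=\mathrm i\,e\cdot\delta+O((1+\theta)r^2)$. Integrating from $Su(0)=1$ gives

$$Su(\theta)=e^{\mathrm i\omega\cdot\mu}(1+\mathrm i\,\omega\cdot\delta)+O((1+\theta^2)r^2).\qquad∎$$

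**Proof of Theorem 6.3.** For $j\ge1$, the $\varphi_j$ are $L^1$-normalized dilates, at scale $2^{-j}$, of one Schwartz function with integral zero. Since $f_\xi$ is bounded and Lipschitz,

$$\sup_y|h_{j,\xi}(y)|\le C2^{-j},\qquad\sum_{j=0}^Lh_{j,\xi}*p_j=f_\xi*p_{L-1}=:\tilde f_\xi.\tag{A5}$$

Moreover, $|\tilde f_\xi-f_\xi|\le Cr$ and $|\nabla\tilde f_\xi|\le1$.

Given $\xi_i$, the variables $W_j^+(i,y)$ and $W_j^-(i,y)$ are independent. By Lemma 6.2, their common conditional mean is

$$\Psi_j=\psi_j(y-\mu)-\delta\cdot\nabla\psi_j(y-\mu)+\mathcal E_j,\qquad \mathcal E_j=\int\widehat\psi_j(\omega)e^{-\mathrm i\omega\cdot y}\epsilon_\omega\,d\omega.$$

In $L^2(\pi\otimes dy)$, the first term has norm $1$ and the second has norm at most $C2^jr$. The third has norm at most $C4^jr^2$, by Plancherel's theorem and because $\widehat\psi_j$ is supported in $|\omega|\le2^j$. Since $2^jr\le1$, squaring gives

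$$\Psi_j^2=p_j(y-\mu)-\delta\cdot\nabla p_j(y-\mu)+\mathcal R_j,\qquad\|\mathcal R_j\|_{L^1(\pi\otimes dy)}\le C4^jr^2.$$

Multiply by $h_{j,\xi}(y)$, integrate, and sum over $j$. Each $p_j$ is even, so (A5) gives

$$\mathbb EH_i(x)=\mathbb E\tilde f_\xi(\mu)+\mathbb E[\delta\cdot\nabla\tilde f_\xi(\mu)]+O\Big(\sum_{j=0}^L2^jr^2\Big)=F(x)+O(r).$$

It remains to bound the Lipschitz constant. The absolute values of the coefficients of $q$ and $\tilde s$ sum to at most $2^J$ and $3^J$, respectively. For $|\omega|\le1/r$, each $U_\omega^\pm(i)$ is therefore bounded by $\Gamma_0=3^J4^{JK}e^{1/r}$ and is $K\Gamma_0$-Lipschitz in $x$. By Plancherel's theorem, the same bounds hold for $W_j^\pm(i,\cdot)$ in $L^2(dy)$. Thus $H_i$ has Lipschitz constant at most $CK\Gamma_0^2\le e^{CJK}$. ∎

**Proof of Theorem 7.1.** In each case we apply Lemma 6.1.

(a) The variables $Y_{i+l}(x)-\mu_x(\xi_{i+l})$ are orthogonal and have second moments at most $1$. Also, $\mathbb E|\mu_x(\xi_{i+l})-\mu_x(\xi_i)|\le\sqrt{l\Delta}$. The bias is thus at most $M^{-1/2}+\sqrt{M\Delta}\le3\Delta^{1/4}$. Take $\Gamma=1$ and $\ell=M+1$.

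(b) Use Theorem 6.3 with $\ell=4JK+1$. Since $1/\Delta\le J$ and $1/r\le K$, the deviation term is at most $r$ once $N\ge de^{CJK}$. Finally, $JK\le16\Delta^{-2}r^{-3}e^{2\Delta/r^2}$.

(c) The bias is $|\langle\mu_x,G(I-P)^J\mu_x\rangle|\le\langle\mu_x,(I-P)^J\mu_x\rangle$. Assumption 5.2(c) gives $\langle\mu_x,(I-P_t)\mu_x\rangle\le t/2$. Dividing by $t$ and letting $t\downarrow0$ yields $\|A^{1/2}\mu_x\|^2\le1/2$.

For $\tau\ge0$ we have $(1-e^{-\tau})^J\le C\tau/\log(2J)$. This is immediate if $\tau\ge\frac12\log(2J)$. Otherwise the left side is at most $\tau e^{-(J-1)/\sqrt{2J}}$, which also suffices. The spectral theorem now bounds the bias by $C\Delta/\log(2J)$. Take $\Gamma=2^{J+1}$ and $\ell=J+1$. ∎

## B. Proofs of the Lower Bounds

**Reduction to testing.** In all constructions, $\eta\in\{-1,1\}$ has conditional mean $u(\xi)$. Take

$$\mathbb X=[0,1],\qquad g_\eta(x,\xi)=(x\eta,x)/\sqrt2,\qquad f(y)=(|y_1|-c_\star y_2)/\sqrt2,$$

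with $c_\star\in[0,1]$. Truncate $f$ to $[-1,1]$, which does not change it on the unit ball. For larger $d$ or $m$, add zero coordinates. Then

$$F(x)=\tfrac x2\big(\mathbb E_\pi|u|-c_\star\big),\qquad|\mu_x(\xi)-\mu_x(\xi')|^2\le\tfrac12|u(\xi)-u(\xi')|^2.$$

For each value of an integer parameter $D$, we specify one context process and two priors on $u$, indexed by $b\in\{0,1\}$. Suppose that, as $D\to\infty$:

- the instance is admissible with prior probability tending to one;
- $\mathbb E_\pi|u|\to e_b$ in probability, where $e_1>e_0$;
- the total variation distance between the two laws of the data is at most $1/2+o(1)$.

Choose $c_\star=(e_0+e_1)/2$. With probability tending to one, the excess risk is at least $\widehat x(e_1-e_0)/8$ under prior $1$, and at least $(1-\widehat x)(e_1-e_0)/8$ under prior $0$. Since $\mathbb E_1\widehat x+\mathbb E_0(1-\widehat x)\ge1/2-o(1)$,

$$\text{minimax risk}\ge(e_1-e_0)/32.\tag{B1}$$

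**Refresh instances.** The context is a label in $\{1,\dots,D\}$, redrawn uniformly at rate $\rho\ge1$. Under prior $b$, the values of $u$ are independent with a law $\nu_b$ on $[-u_0,u_0]$.

Assumptions 5.2(a) and (b) hold. The left side of 5.2(c) is at most $2u_0^2\rho t\,\|a\|\|a'\|$, so the instance is admissible when $2\rho u_0^2\le1$. Here $e_b=\int|z|\,d\nu_b(z)$.

The refresh times divide the observations into runs. With probability tending to one, different runs have different labels. On that event their values of $u$ are independent draws from $\nu_b$.

**Gaussian instances.** Take finitely many pairs $(\Lambda_j,\beta_j)$ with $1\le\Lambda_j\le\Lambda$ and $|\beta_j|\le\pi\Lambda_j$. For each $j$, the context contains $D$ independent planar Ornstein–Uhlenbeck processes with standard normal marginals. Their covariance at lag $t$ is the matrix of multiplication by $e^{-(\Lambda_j+\mathrm i\beta_j)t}$ on $\mathbb C=\mathbb R^2$.

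Assumption 5.2(a) holds, because the maximal correlation of jointly Gaussian vectors is their largest canonical correlation. Assumption 5.2(b) holds if all $\beta_j=0$.

Put $z_j=e^{-(\Lambda_j+\mathrm i\beta_j)\Delta}$ and $\alpha=1/(250\Lambda)$. Choose weights $w_{bj}\ge0$ with $s_b^2:=\sum_jw_{bj}\le4\alpha$. Under prior $b$, draw a vector $\vartheta$ with independent $\mathcal N(0,w_{bj}/(2D))$ entries in group $j$, and let

$$\eta_i=\operatorname{sign}\big(\vartheta\cdot\xi_i+\sqrt{1-s_b^2}\,\zeta_i\big),$$

where the $\zeta_i$ are independent standard normal variables.

**Lemma B.1.** As $D\to\infty$, a Gaussian instance satisfies Assumption 5.2(c) with probability tending to one. In probability,

$$\mathbb E_\pi|u|\to\tfrac2\pi\arcsin s_b,\qquad\mathbb E_\pi u^2\to\tfrac2\pi\arcsin(s_b^2).$$

The total variation distance between the two laws of the data is at most

$$N\max_{1\le l<N}\Big|\sum_j(w_{1j}-w_{0j})\operatorname{Re}z_j^l\Big|+o(1).$$

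*Proof.* We have $|\vartheta|^2\to s_b^2$. The two limits follow from the identity $\mathbb E[\operatorname{sign}X\operatorname{sign}X']=\frac2\pi\arcsin\operatorname{corr}(X,X')$ for centered Gaussian pairs. For the first limit, write $\mathbb E_\pi|u|=\mathbb E[\eta\operatorname{sign}(\vartheta\cdot\xi)]$. For the second, write $\mathbb E_\pi u^2=\mathbb E[\eta\eta']$ with two conditionally independent outcomes.

To check 5.2(c), fix $\vartheta$ and let $T=\mathbb E[\xi(t)\xi(0)^\top]$, which is a normal matrix. Put

$$v_1=(I-TT^\top)^{-1}(I-T)\vartheta,\qquad v_2=(I-TT^\top)^{-1}(I-T^\top)\vartheta.$$

Then $Z=\vartheta\cdot(\xi(t)-\xi(0))$ equals $Z_1-Z_2$, where

$$Z_1=v_1\cdot(\xi(t)-T\xi(0)),\qquad Z_2=v_2\cdot(\xi(0)-T^\top\xi(t)).$$

The variable $Z_1$ is independent of $\xi(0)$, and $Z_2$ is independent of $\xi(t)$.

For $z=e^{-(\Lambda_j+\mathrm i\beta_j)t}$, integration in $t$ gives $|1-z|\le\sqrt{1+\pi^2}\,(1-|z|)$. Both variances are therefore at most

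$$|\vartheta|^2\max_j\frac{|1-z|^2}{1-|z|^2}\le6\Lambda t|\vartheta|^2.$$

Cauchy–Schwarz and the two independence relations give

$$\mathbb E\big[|a(\xi(0))a'(\xi(t))|Z^2\big]\le2\Big(\sqrt{\mathbb EZ_1^4}+\sqrt{\mathbb EZ_2^4}\Big)\|a\|\|a'\|\le42\Lambda t|\vartheta|^2\|a\|\|a'\|.$$

Since $1-s_b^2\ge1/2$, the function $u$ is $\sqrt2$-Lipschitz in $\vartheta\cdot\xi$. The squared increment of $\mu_x$ is thus at most $Z^2$. So 5.2(c) holds whenever $|\vartheta|^2\le5\alpha$, an event whose probability tends to one.

Finally, condition on the contexts and integrate out $\vartheta$. The arguments of the $N$ signs form a centered Gaussian vector with covariance $\Sigma_b\succeq I/2$. As $D\to\infty$, its diagonal entries tend to $1$ and its entries at lag $l\ge1$ tend to $\sum_jw_{bj}\operatorname{Re}z_j^l$. The symmetrized Kullback–Leibler divergence of the two Gaussian laws is

$$\tfrac12\operatorname{tr}\big[\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\big]\le2\|\Sigma_1-\Sigma_0\|_{\rm F}^2.$$

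By Pinsker's inequality, their total variation distance is at most $\|\Sigma_1-\Sigma_0\|_{\rm F}$. Taking signs cannot increase it, and the contexts have the same law under both priors. ∎

**Proof of Theorem 8.1.** We prove each term separately, using (B1). Let $k=\lceil\log_2(4N)\rceil$.

*First term.* Use refresh instances with $\rho=1$ and $u_0=1/2$. Let $\nu_b$ put mass $\frac12+(2b-1)\gamma$ at $1/2$ and the rest at $0$. Then $e_1-e_0=\gamma$. The expected number of runs is at most $1+N\Delta$, so the Kullback–Leibler divergence is at most $C\gamma^2(1+N\Delta)$. Take $\gamma=c(1+N\Delta)^{-1/2}$.

*Second term.* We use the following consequence of Bernstein's theorem on approximating $|z|$ (Lepski et al., 1999; Cai & Low, 2011). For each $k$, there are two probability measures on $[-1,1]$ whose first $k$ moments agree and whose first absolute moments differ by at least $c/k$.

Scale these measures to $[-u_0,u_0]$ with $u_0=\Delta^{1/4}/4$, and take $\rho=\Delta^{-1/2}$. The resulting refresh instances are admissible, and $e_1-e_0\ge c\Delta^{1/4}/k$.

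Reveal the first $N$ runs in full, which can only increase total variation. Each run length $\ell$ is geometric with parameter $p=1-e^{-\sqrt\Delta}\ge\sqrt\Delta/2$, so $\mathbb E\binom\ell j\le p^{-j}$. Given $\ell$, the outcomes of the run have density $\int\prod_{l\le\ell}(1+z\eta_l)\,d\nu_b(z)$ with respect to the uniform law.

By Parseval's identity, the total variation distance for one run is at most $\big(\sum_{j>k}\binom\ell ju_0^{2j}\big)^{1/2}$. Since $u_0^2/p\le1/8$, Jensen's inequality bounds its expectation by $2^{-k}$. Summing over the runs gives total variation at most $1/4+o(1)$.

*Third term.* Let $z_0,\dots,z_k$ be the extremal points of the Chebyshev polynomial $T_k$, mapped affinely onto $[\frac1{8k^2},\frac1{8k^2}+\frac18]$. Let $c_j$ be the value at $0$ of the $j$th Lagrange basis polynomial for these nodes. Interpolation gives

$$\sum_jc_j=1,\qquad\sum_jc_jz_j^l=0\quad(1\le l\le k).$$

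The signs of the $c_j$ alternate, as do the values of $T_k$ at its extrema. Hence

$$\sum_j|c_j|=T_k(1+2/k^2)\le\cosh2<4.$$

Use Gaussian instances with $\beta_j=0$, $\Lambda_j=\Delta^{-1}\log(1/z_j)$ and $\Lambda=\Delta^{-1}\log(8k^2)$. These are reversible, and $\Lambda_j\ge1$ because $z_j\le1/4$. Put

$$w_{1j}=\alpha\max(c_j,0),\qquad w_{0j}=\alpha\max(-c_j,0).$$

The covariances agree at lags $1,\dots,k$ and differ by at most $4^{-k}$ at larger lags. Lemma B.1 bounds the total variation distance by $1/4+o(1)$. Also $s_1^2-s_0^2=\alpha$ and $s_b^2\le4\alpha$, so

$$e_1-e_0\ge\frac2\pi(s_1-s_0)\ge\frac{\sqrt\alpha}{2\pi}\ge c\sqrt{\frac\Delta{\log\log(16N)}}.\qquad∎$$

**Proof of Theorem 8.2.** Fix $\Delta$ and let $N$ be large. Choose a dyadic $r$ with

$$2\sqrt{\Delta/\log\log N}\le r<4\sqrt{\Delta/\log\log N}.$$

Then $e^{2\Delta/r^2}\le\sqrt{\log N}$, so the condition of Theorem 7.1(b) holds for $N\ge N_0(d,m,\Delta)$. This proves the upper bound on $R_N$. The lower bound is the third term of Theorem 8.1.

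The lower bounds in (a), (b) and (c) follow from the first, second and third terms of Theorem 8.1, respectively. The upper bound in (a) follows from Theorem 7.1(a), since $\Delta^{1/4}=o(\varepsilon)$. For (b) and (c), Theorem 7.1(b) with $r\asymp\varepsilon$ gives

$$\log N^\star\le\log d+C\varepsilon^{-3-2\kappa}\exp(C\varepsilon^{\kappa-2}).\qquad∎$$

**Proof of Theorem 8.3.** (a) Use Gaussian instances with one group, $\Lambda_1=\Lambda=1$, $\beta_1=0$, $w_{11}=\alpha$ and $w_{01}=0$. If the observed contexts are independent, both matrices $\Sigma_b$ in the proof of Lemma B.1 tend to $I$. The total variation distance thus tends to zero, while $e_1-e_0\ge c$. Apply (B1).

(b) Take $z_j=\frac14e^{2\pi\mathrm ij/N}$ for $0\le j<N$, with $\Lambda_j=\Lambda=\Delta^{-1}\log4$ and $|\beta_j|\le\pi/\Delta$. Put $w_{1j}=\alpha/N$ and $w_{0j}=0$. Since $\sum_jz_j^l=0$ for $1\le l<N$, the total variation distance tends to zero by Lemma B.1. Here $e_1-e_0\ge c\sqrt\Delta$, and (B1) applies. ∎

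**Proof of Theorem 8.4.** For $N\le\Delta^{-3}$, use Theorem 7.1(c) with $J=1$. Here $\Delta\le(N\Delta)^{-1/2}$, and the excess risk is always bounded by a constant. For $N\ge\Delta^{-4}$, we have $(N\Delta)^{-1/2}\le\Delta N^{-1/8}$. Taking $J=\lceil\frac1{16}\log_2(2N)\rceil$ gives the stated upper bound.

For the lower bounds, take $\mathbb X=\{0,1\}$ and $f(y)=y_1^2-c_\star y_2/\sqrt2$ in the reduction. Then $F(x)=\frac x2(\mathbb E_\pi u^2-c_\star)$, so (B1) holds with $e_b$ equal to the limit of $\mathbb E_\pi u^2$. The first construction in the proof of Theorem 8.1 gives $e_1-e_0=\gamma/2$. By Lemma B.1, the third gives

$$e_1-e_0\ge\frac{2\alpha}\pi\ge\frac{c\,\Delta}{\log\log(16N)}.\qquad∎$$
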